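# The minimax rate of high-dimensional convex optimization under an arbitrary sequence of gradient error levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a smooth or nonsmooth convex function in Euclidean space when the $t$-th gradient has an adversarial error of norm at most $\gamma_t$. For every fixed sequence $\gamma_1,\dots,\gamma_N$ we find, up to absolute constants, the minimax error of randomized methods in high dimension. The answer is explicit and depends on the order of the levels. One accelerated method attains it for all sequences and all $N$, given the regularity constants, a bound on the distance to a solution, and each $\gamma_t$ as its answer arrives. With only a posteriori error estimates, a second method loses at most a factor $O(\sqrt{\ln(N+1)})$, with probability at least $3/4$.

## 1. Introduction

Rates for gradient-type methods are usually derived from a lower and an upper model of the objective. We consider convex functions $f:\mathbb R^n\to\mathbb R$ such that, in the Euclidean norm,

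$$0\le f(y)-f(x)-\langle g,y-x\rangle\le \frac L2\|y-x\|^2+\Delta\|y-x\|\qquad\forall x,y,\ \ \forall g\in\partial f(x).\tag{1.1}$$

The case $\Delta=0$ corresponds to a Lipschitz gradient, and $\Delta>0$ allows the subgradient to jump. If a minimizer lies within distance $R$ of the starting point, the optimal dimension-free error after $m$ exact gradients has order [1, 2]

$$r(m)=\frac{LR^2}{m^2}+\frac{\Delta R}{\sqrt m}.\tag{1.2}$$

Inexact information changes this picture. Devolder, Glineur and Nesterov [3] showed that oracle errors can accumulate under acceleration. Stonyakin [4] introduced the $(\delta,\gamma,\Delta,L)$-model, which separates the error $\gamma\|y-x\|$ of the lower model from the term $\Delta\|y-x\|$ of the upper one. He bounded the error of an adaptive gradient method by a weighted mean of the error terms of individual iterations, and asked for accelerated methods.

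Accelerated bounds with additive gradient errors are given in [5–8], and those of [6, 8] allow the level to vary between iterations. They describe particular methods; [8] also has a lower bound for a subclass of methods. Another line of work lets the method choose the accuracy of each call and minimizes the total cost [9–11].

We ask what *any* method can achieve when the levels $\gamma_1,\dots,\gamma_N$ arrive in a fixed order that it does not control. In the terminology of [4], the $t$-th call supplies a $(0,\gamma_t,\Delta+\gamma_t,L)$-model. We know of no earlier answer for general sequences.

The answer involves the smallest level in every interval of time. For $\beta=(\beta_1,\dots,\beta_m)$ write $\beta[i,j]=\min\{\beta_i,\dots,\beta_j\}$, and put

$$\Gamma(\beta)=\frac1{m^{3/2}}\sum_{1\le i\le j\le m}\frac{\beta[i,j]}{\sqrt{j-i+1}},\qquad
B(\gamma)=\min_{\beta}\big\{r(|\beta|+1)+R\,\Gamma(\beta)\big\}.\tag{1.3}$$

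The minimum is over all subsequences $\beta$ of $\gamma$, where $|\beta|$ is the length and $\Gamma(\varnothing)=0$. The results are arranged as follows.

— Section 2 states that the minimax error of randomized methods in high dimension has order $B(\gamma)$ (Theorem 2.1). In particular, a monotone arrangement of given levels is the worst one, up to a constant. For smooth functions, the levels $1/N,2/N,\dots,1$ give error of order $N^{-2/3}$ in either monotone order, and $N^{-4/5}$ when suitably interleaved.

— Section 3 gives a method with expected error $O(B(\gamma))$. It knows $L,\Delta,R$, but neither $N$ nor the future levels (Theorem 3.1).

— Section 4 proves the matching lower bound. It allows randomization, unbounded queries, exact function values and advance knowledge of $\gamma$ (Theorem 4.1).

— Section 5 replaces knowledge of the levels by a posteriori estimates, at the price of a factor $\sqrt{\ln(N+1)}$ and a constant failure probability (Theorem 5.1). For smooth functions, these estimates can be computed from additional function values.

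Several tools are borrowed. The accelerated scheme and its analysis follow Lan [2]. The randomly truncated telescoping sum is due to McLeish [12] and Rhee and Glynn [13]; it is used in optimization in [11, 14]. The lower bound starts from the maximum of linear functions of Nemirovski and Yudin [1], smoothed in the manner of [15], with a radial term for distant queries as in [16]. The new ingredients are the functional (1.3), a greedy filter that links the two bounds, the stopping rule for the telescoping sum, and hard gradients that are disclosed gradually over all time scales.

## 2. The error functional of a sequence and the minimax estimate

Fix $R>0$ and $L,\Delta\ge0$ with $L+\Delta>0$. Let $\gamma\in[0,+\infty]^N$.

**Definition 2.1.** An *instance* consists of a convex function $f$ that satisfies (1.1) and has a minimizer $x_*$ with $\|x_*\|\le R$, a selection $\nabla f(x)\in\partial f(x)$, and an oracle. If the $t$-th call is made at $x$, the oracle returns $f(x)$ and a vector $\widetilde\nabla_t$ with
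$$\|\widetilde\nabla_t-\nabla f(x)\|\le\gamma_t .$$
This vector may be any measurable function of the first $t$ query points.

Write $f^*=f(x_*)$ and define
$$\mathcal E(\gamma)=\sup_n\ \inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\,[f(\hat x)-f^*].$$
Here a method may be randomized, knows $L,\Delta,R,\gamma$, makes $N$ calls and outputs $\hat x$.

**Theorem 2.1.** *For every $N$ and every $\gamma\in[0,+\infty]^N$,*
$$\frac{B(\gamma)}{6400}\le\mathcal E(\gamma)\le 7\cdot10^4\,B(\gamma).$$

This follows from Theorems 3.1 and 4.1. The constants have not been optimized. Note that reversing $\gamma$ does not change $B(\gamma)$. We will also use

$$r(N+1)\le B(\gamma)\le r(1),\qquad \Big(\frac m{m'}\Big)^2\le\frac{r(m')}{r(m)}\le\Big(\frac m{m'}\Big)^{1/2}\quad(m\le m').\tag{2.1}$$

The next examples illustrate the formula. The sign $\asymp$ means equality up to absolute constant factors.

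**Example 2.1 (monotone levels).** Let $\gamma_{(1)}\le\dots\le\gamma_{(N)}$ be the sorted levels, let $\gamma_{(0)}=0$, and put
$$B_0=\min_{0\le m\le N}\{r(m+1)+R\gamma_{(m)}\}.$$
Since $\Gamma(\beta)\le2\max_i\beta_i$, every arrangement has $B\le2B_0$. Suppose that $\gamma$ is monotone and $|\beta|=M\ge1$. At least $M^2/8$ terms in the sum (1.3) are at least $\gamma_{(\lceil M/2\rceil)}/\sqrt M$, so (2.1) gives $B\ge B_0/8$. Thus $\mathcal E\asymp B_0$ for monotone sequences, and no arrangement is worse by more than a constant factor.

For $\gamma_t=t/N$ and $R=1$, we get $\mathcal E\asymp N^{-2/3}$ if $(L,\Delta)=(1,0)$, and $\mathcal E\asymp N^{-1/3}$ if $(L,\Delta)=(0,1)$.

**Example 2.2 (the same levels, interleaved).** Let $N$ be a power of two and $\gamma_t=(1+\operatorname{rev}(t-1))/N$, where $\operatorname{rev}$ reverses the $\log_2N$ binary digits. For a power of two $m\le N$, keep the calls with $t-1$ divisible by $N/m$. Any $k$ consecutive kept levels include one that is at most $2m/(Nk)$, so $\Gamma\le6\sqrt m/N$. Conversely, the terms with $i=j$ give $\Gamma\ge\sqrt m/(2N)$ for every subsequence of length $m$.

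The two rates of Example 2.1 therefore become $N^{-4/5}$ and $N^{-1/2}$. In the nonsmooth case the errors now cost only a constant factor.

**Example 2.3 (all scales contribute).** Let $L=0$, $\Delta=R=1$ and $\gamma_t=2^{-a/2}$, where $2^a$ is the largest power of two dividing $t$. Any $k$ consecutive levels include one that is at most $\sqrt{2/k}$, so $B=O(\ln N/\sqrt N)$.

On the other hand, at most $N\lambda^2$ levels are at most $\lambda$. In a subsequence of length $m$, for each $k\le m/2$, at least $m/4$ windows of length $k$ therefore have minimum above $\sqrt{m/(4kN)}$. Hence $\Gamma\ge(8\sqrt N)^{-1}\sum_{k\le m/2}1/k$. Subsequences with $m\le\sqrt N$ already have $r(m+1)\ge N^{-1/4}/2$. It follows that $\mathcal E\asymp\ln N/\sqrt N$ for $N\ge2$.

We now describe how a good subsequence is selected. For $s<t$ let $\gamma(s,t]=\min\{\gamma_l:s<l\le t\}$. We use the nonincreasing thresholds
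$$\sigma(m)=\frac{\sqrt m\,r(m)}R=\frac{LR}{m^{3/2}}+\Delta .$$

**Definition 2.2.** The *$\sigma$-filter* started after call $s_0$ reads the later levels in order. Having accepted the levels $\beta_1,\dots,\beta_{j-1}$, it accepts call $t$ if, with $\beta_j=\gamma_t$,

$$\sum_{i=1}^j\frac{\beta[i,j]}{\sqrt{j-i+1}}\le\sigma.\tag{2.2}$$

The accepted calls are denoted by $s_1<s_2<\cdots$.

The left side of (2.2) is nondecreasing in $\beta_j$. Calls rejected between $s_{j-1}$ and $s_j$ thus have levels above $\beta_j$, and $\beta_j=\gamma(s_{j-1},s_j]$. If nothing is accepted in a nonempty interval $(s_{j-1},t]$, its most accurate call fails the test. This gives

$$\sum_{k=1}^j\frac{\gamma(s_{j-k},t]}{\sqrt k}>\sigma.\tag{2.3}$$

Integers $0\le t_0<\dots<t_m\le N$ will be called a *$\sigma$-grid with $m$ cells* if

$$\sum_{k=1}^j\frac{\gamma(t_{j-k},t_j]}{\sqrt k}\le\sigma\qquad(j=1,\dots,m).\tag{2.4}$$

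Deleting nodes never increases the sum attached to a remaining node.

**Lemma 2.1.**

*(a) If $t_0<\dots<t_m$ is a $\sigma$-grid and $s_0\le t_0$, then the $\sigma$-filter satisfies $s_j\le t_j$ for all $j\le m$.*

*(b) If the $\sigma(m)$-filter accepts $m$ calls, then $B(\gamma)\le2r(m)$.*

*(c) If $r(m)\ge25B(\gamma)$, then there is a $\sigma(m)$-grid with $2m$ cells.*

*Proof.* (a) Suppose that $s_i\le t_i$ for $i<j$ and that nothing is accepted in $(s_{j-1},t_j]$. Since $\gamma(s_{j-k},t_j]\le\gamma(t_{j-k},t_j]$, inequalities (2.3) and (2.4) contradict each other.

(b) Summing (2.2) over $j\le m$ gives $\Gamma(\beta)\le\sigma(m)/\sqrt m=r(m)/R$.

(c) Let a subsequence $\beta$ of length $M$ attain $B=B(\gamma)$. Then $r(M+1)\le r(m)/25$, so $M\ge5m-1\ge4m$ by (2.1). Take as nodes $0$ and the times of the elements of $\beta$. The mean of the $M$ sums in (2.4) is at most $\sqrt M\,\Gamma(\beta)\le\sqrt M B/R$. Delete the nodes whose sums exceed $\sigma'=2\sqrt M B/R$. This leaves a $\sigma'$-grid with at least $M/2$ cells.

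Now keep every $q$-th node, starting from $0$, where $q=\lfloor M/(4m)\rfloor\ge M/(8m)$. At least $2m$ cells remain. For any nonnegative nonincreasing sequence $D_l$,
$$\frac{D_{qk}}{\sqrt k}\le\frac1{\sqrt q}\sum_{q(k-1)<l\le qk}\frac{D_l}{\sqrt l}.$$
The new sums are therefore at most $\sigma'/\sqrt q\le2\sqrt{8m}\,B/R\le\sigma(m)$. ∎

## 3. An accelerated method with online selection of oracle answers

Let $Q$ be the ball of radius $R$ about the origin and $\Pi_Q$ the projection onto it. For $\eta>0$ put $a_k=\eta k$ and $A_k=\eta k(k+1)/2$. Starting from $x^0=z^0=0$, we use the scheme

$$y^k=\frac{A_{k-1}x^{k-1}+a_kz^{k-1}}{A_k},\qquad z^k=\Pi_Q(z^{k-1}-a_kv^k),\qquad x^k=\frac{A_{k-1}x^{k-1}+a_kz^k}{A_k},\tag{3.1}$$

where $v^k$ estimates $\nabla f(y^k)$. All these points lie in $Q$. By (1.1) at $x_*$ with $g=0$, every point of $Q$ has error at most $2r(1)$.

The next two lemmas are standard [2, 13]. We prove them in the form needed here.

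**Lemma 3.1.** *Let $4L\eta\le1$ and $\xi_k=\nabla f(y^k)-v^k$. If $\|\mathbb E[\xi_k\mid\text{earlier steps}]\|\le b$ for all $k$, then*

$$\mathbb Ef(x^K)-f^*\le\frac{R^2}{\eta K^2}+4\eta\Big(K\Delta^2+\sum_{k=1}^K\mathbb E\|\xi_k\|^2\Big)+2Rb.\tag{3.2}$$

*Proof.* Let $d_k=\|z^k-z^{k-1}\|$. We have $\|x^k-y^k\|=a_kd_k/A_k$ and $a_k^2/A_k\le2\eta$. The two sides of (1.1) at $y^k$ give
$$A_kf(x^k)\le A_{k-1}f(x^{k-1})+a_kf^*+a_k\langle\nabla f(y^k),z^k-x_*\rangle+\tfrac14d_k^2+a_k\Delta d_k .$$
The projection step gives
$$2a_k\langle v^k,z^k-x_*\rangle\le\|z^{k-1}-x_*\|^2-\|z^k-x_*\|^2-d_k^2 .$$
Combine these inequalities, use $a_k(\Delta+\|\xi_k\|)d_k-d_k^2/4\le a_k^2(\Delta+\|\xi_k\|)^2$, and sum over $k$:
$$A_K(f(x^K)-f^*)\le\frac{R^2}2+\sum_ka_k^2(\Delta+\|\xi_k\|)^2+\sum_ka_k\langle\xi_k,z^{k-1}-x_*\rangle .$$
The last sum has mean at most $2RbA_K$. Division by $A_K\ge\eta K^2/2$ proves (3.2). ∎

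**Lemma 3.2.** *Let $g,h_1,\dots,h_J$ be fixed vectors with $\|h_l-g\|\le D_l$, where $D_1\ge\dots\ge D_J$. Let $1=q_0\ge q_1\ge\dots\ge q_{J-1}>0$. For $\omega$ uniform on $(0,1)$, put*

$$v=h_1+\sum_{l=1}^{J-1}\frac{\mathbf 1\{\omega<q_l\}}{q_l}(h_{l+1}-h_l).\tag{3.3}$$

*Then $\|\mathbb Ev-g\|\le D_J$ and, with the convention $\infty\cdot0=0$,*

$$\mathbb E\|v-g\|^2\le D_J^2+4\sum_{l=1}^{J-1}D_l^2\Big(\frac1{q_l}-\frac1{q_{l-1}}\Big).\tag{3.4}$$

*Proof.* The variables $Z_l=\mathbf 1\{\omega<q_l\}/q_l$ satisfy $\mathbb EZ_l=1$ and $\mathbb EZ_lZ_{l'}=1/q_{\min(l,l')}$. Their increments are therefore centered and uncorrelated, with variances $1/q_l-1/q_{l-1}$. Both claims follow from
$$v-h_J=\sum_{l=1}^{J-1}(Z_l-Z_{l-1})(h_J-h_l),\qquad\|h_J-h_l\|\le2D_l.\qquad∎$$

The method cannot order an accurate gradient, but it can wait for one by repeating its query. In (3.3), $h_l$ will be the answer with the smallest level among the first $l$ accepted at the current point. The vector $h_{l+1}$ is needed only when $\omega<q_l$.

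**Algorithm 1** (accelerated method for error levels revealed online).

*Input:* $L,\Delta,R$. The level $\gamma_t$ arrives with the $t$-th answer. For $m=4,8,16,\dots$ run the following epoch.

1. Set $\sigma=\sigma(m)$, $K=m/4$ and $\eta=R/(4\sigma m^{3/2})$. Start a new $\sigma$-filter and a new run of (3.1). Discard all answers that the filter rejects.
2. For $k=1,\dots,K$:
   - Let $i-1$ be the number of calls accepted so far in this epoch. If $i>m/2$, declare the epoch failed and go to item 3.
   - Draw a fresh $\omega$ and call the oracle repeatedly at $y^k$. After the $l$-th accepted answer of this step, set
   $$D_l=\beta[i,i+l-1],\qquad q_l=\frac{D_l}{32\,\sigma\sqrt l}.$$
   Stop repeating if $\omega\ge q_l$ or $i+l-1=m$.
   - Form $v^k$ by (3.3) and complete step $k$ of (3.1).
3. Make idle calls until the filter has accepted $m$ calls. The epoch is then finished.

*Output after any number of calls:* the point $x^K$ of the last finished epoch that did not fail, or $0$ if there is none.

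**Theorem 3.1.** *For every fixed sequence of levels, every $N$ and every instance in any dimension, the output of Algorithm 1 after $N$ calls satisfies*
$$\mathbb Ef(\hat x)-f^*\le7\cdot10^4\,B(\gamma_1,\dots,\gamma_N).$$

*Proof.* The filter reads only the levels. The accepted calls and the boundaries of the epochs are therefore not random.

1\. Consider a finished epoch $m$ and condition on the earlier epochs. Let $\beta_1,\dots,\beta_m$ be its accepted levels, and put
$$\Phi_i=\sum_{j=i}^m\frac{\beta[i,j]}{\sqrt{j-i+1}}.$$
Summing (2.2) over $j$ gives

$$\sum_{i=1}^m\Phi_i\le m\sigma.\tag{3.5}$$

Take a step that starts at index $i\le m/2$, and condition on its past. The answers that the oracle would give to uninterrupted queries at $y^k$ are then fixed, and they do not depend on $\omega$. Let $J$ be the first $l$ with $D_l=0$ or $i+l-1=m$. The numbers $q_l$ are nonincreasing, and $q_1\le1/32$ because $\beta_i\le\sigma$. Thus Lemma 3.2 applies with $g=\nabla f(y^k)$.

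The last $m/2$ terms of (2.2) for $j=m$ are each at least $\beta[i,m]/\sqrt{m/2}$. Hence the bias is at most
$$D_J=\beta[i,m]\le\sigma\sqrt{2/m}.$$
Put $D'_l=D_l$ for $l<J$ and $D'_J=0$. Two summations by parts give
$$\begin{aligned}\sum_{l<J}D_l^2\Big(\frac1{q_l}-\frac1{q_{l-1}}\Big)&\le\sum_{l<J}\frac{(D'_l)^2-(D'_{l+1})^2}{q_l}\le64\sigma\sum_{l<J}(D'_l-D'_{l+1})\sqrt l\\&=64\sigma\sum_{l<J}D_l(\sqrt l-\sqrt{l-1})\le64\sigma\Phi_i .\end{aligned}$$
The conditional mean of $\|\xi_k\|^2$ is therefore at most $256\sigma\Phi_i+2\sigma^2/m$. The mean number of accepted answers that the step uses beyond its first is $\sum_{l<J}q_l\le\Phi_i/(32\sigma)$.

2\. Each index $i$ starts at most one step. By (3.5), the mean total number of extra answers is at most $m/32$. Failure requires more than $m/4$ of them, so it has probability at most $1/8$.

For the analysis, complete a failed run of (3.1) with exact gradients. By (3.5) again, $\sum_k\mathbb E\|\xi_k\|^2\le257m\sigma^2$. We have $4L\eta\le1$, $\Delta\le\sigma$ and $\sigma R/\sqrt m=r(m)$. Lemma 3.1 now yields

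$$\mathbb E\big[(f(x^K)-f^*)\mathbf 1\{\text{no failure}\}\big]\le(64+258+3)\,r(m)=325\,r(m).\tag{3.6}$$

3\. Let $\bar m=2^a$ be the last finished epoch, if one exists. The output comes from epoch $\bar m2^{-j}$ only if the next $j$ epochs fail. Given the past, this has probability at most $8^{-j}$. Hence (2.1) and (3.6) imply
$$\mathbb Ef(\hat x)-f^*\le\sum_{j\ge0}8^{-j}\cdot325\cdot4^jr(\bar m)+8^{-(a-1)}\cdot2\cdot4^ar(\bar m)\le654\,r(\bar m).$$

4\. If $r(4)<25B$, every point of $Q$ has error at most $2r(1)\le800B$. Otherwise, let $m\ge4$ be the largest power of two with $r(m)\ge25B$. Then $r(m)\le4r(2m)<100B$.

Lemma 2.1(c) provides a $\sigma(m)$-grid with $2m$ cells. Cut from it consecutive grids with $4,8,\dots,m$ cells. Earlier epochs have thresholds at least $\sigma(m)$, so Lemma 2.1(a), applied successively, shows that all these epochs finish within $N$ calls. Thus $\bar m\ge m$, and the expected error is at most $65400B$. ∎

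**Remark 3.1.** Algorithm 1 uses no function values. It stores a constant number of vectors and the list of accepted levels. The proof is valid in any real Hilbert space.

## 4. On the optimality of the estimate in the class of randomized methods

To construct a hard instance, we run the same filter backwards in time. Each accepted call discloses one hidden direction. Each hard gradient is spread over the directions that will be disclosed later, as widely as the intervening error levels permit.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every $\gamma\in[0,+\infty]^N$, every $n\ge C(N+1)^6$ and every randomized method, some instance on $\mathbb R^n$ satisfies*
$$\mathbb P\{f(\hat x)-f^*\ge B(\gamma)/3200\}\ge1/2 .$$

*Proof.* 1. *Disclosure times.* Let $m$ be the least positive integer with $2r(m)<B=B(\gamma)$. By (2.1),
$$2\le m\le4N+5,\qquad r(m)\ge B/8 .$$
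Put $\sigma=\sigma(m)$ and apply the $\sigma$-filter to $\gamma_N,\dots,\gamma_1$. Reversal preserves $B$, so by Lemma 2.1(b) fewer than $m$ calls are accepted. Denote their original times by $\tau_1<\dots<\tau_{p-1}$, where $1\le p\le m$. Set $\tau_0=0$ and $\tau_p=N+1$.

For $1\le i\le j\le p$ define
$$D_{i,j}=\min\big(\{\sigma\}\cup\{\gamma_t:\tau_{i-1}<t<\tau_j\}\big),\qquad D_{i,p+1}=0 .$$
These numbers are nonincreasing in $j$, and

$$\sum_{j=i}^p\frac{D_{i,j}}{\sqrt{j-i+1}}\ge\sigma\qquad(i=1,\dots,p).\tag{4.1}$$

This is immediate if $D_{i,i}=\sigma$. Otherwise, the calls strictly between $\tau_{i-1}$ and $\tau_i$ form a nonempty rejected interval, the truncation at $\sigma$ has no effect, and (4.1) is (2.3) in reversed time.

2\. *The function.* Choose mutually orthogonal subspaces $H_1,\dots,H_p$ of dimension $n'=N+2\cdot10^4m^4(N+1)$. This is possible if $C$ is large enough. Let $u_j$ be independent and uniform on the unit spheres of the $H_j$. Let $P_j$ be the orthogonal projection onto the span of $u_j,\dots,u_p$. Put $G=\sigma/80$ and

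$$g_i=\frac1{80}\sum_{j=i}^p(D_{i,j}-D_{i,j+1})\,\frac{u_i+\dots+u_j}{\sqrt{j-i+1}}.$$

The triangle inequality gives

$$P_ig_i=g_i,\qquad\|g_i\|\le G,\qquad\|P_jg_i\|\le D_{i,j}\quad(j\ge i).\tag{4.2}$$

Summation by parts, the inequality $\sqrt k-\sqrt{k-1}\ge1/(2\sqrt k)$ and (4.1) give

$$\langle g_i,u_1+\dots+u_p\rangle=\frac1{80}\sum_{j=i}^pD_{i,j}\big(\sqrt{j-i+1}-\sqrt{j-i}\big)\ge\frac G2.\tag{4.3}$$

Set $\varepsilon=GR/\sqrt m=r(m)/80$ and $\Lambda=\sigma m^{3/2}/(2R)$. Define
$$\varphi(y)=\max\Big\{-\frac\varepsilon2,\ \ 2G(\|y\|-2R),\ \ \max_{1\le i\le p}\Big(\langle g_i,y\rangle-\frac{i\varepsilon}{4m}\Big)\Big\},$$
$$f(x)=\min_y\Big\{\varphi(y)+\frac\Lambda2\|x-y\|^2\Big\}.$$

The Moreau envelope $f$ is convex and $2G$-Lipschitz, and its gradient is $\Lambda$-Lipschitz. If $\Lambda\le L$, this proves (1.1). If $\Lambda>L$, the definition of $\sigma(m)$ gives $\Delta>\sigma/2\ge4G$, and (1.1) follows from the Lipschitz bound. By (4.3), the point $x_*=-R(u_1+\dots+u_p)/\sqrt p$ minimizes both $\varphi$ and $f$, and $f^*=-\varepsilon/2$.

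Let $y=y(x)$ attain the minimum in the definition of $f(x)$. Then
$$\nabla f(x)=\Lambda(x-y)\in\partial\varphi(y),\qquad\|x-y\|\le\frac{2G}\Lambda=\rho:=\frac R{20m^{3/2}}.$$
The radial piece is inactive at the origin, and elsewhere its gradient is a positive multiple of $y$. Write $\nabla f(x)$ as a convex combination of the gradients of the active pieces, and substitute $y=x-\nabla f(x)/\Lambda$. We obtain

$$\nabla f(x)=\lambda_0x+\sum_{i=1}^p\lambda_ig_i,\qquad\lambda_i\ge0,\qquad\sum_{i=1}^p\lambda_i\le1,\tag{4.4}$$

where $\lambda_i=0$ whenever the $i$-th linear piece is inactive at $y$. Among all such coefficient vectors, choose the one of least norm. The construction is invariant under simultaneous orthogonal transformations of $x,u_1,\dots,u_p$. Hence $f(x)$ and the chosen coefficients depend only on $\|x\|$ and the numbers $\langle u_j,x\rangle$.

3\. *The oracle.* For $1\le t\le N+1$, define $\iota(t)$ by $\tau_{\iota(t)-1}<t\le\tau_{\iota(t)}$. Call a point $x$ *regular at time $t$* if
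$$\|x\|>5R\qquad\text{or}\qquad\|P_{\iota(t)}x\|\le\rho .$$
At such a point, $\lambda_i=0$ for all $i>\iota(t)$. In the first case $\|y\|>4R$, so the radial piece exceeds every linear piece. In the second case $|\langle g_i,y\rangle|\le2G\rho$ for all $i\ge\iota(t)$. Since $4G\rho<\varepsilon/(4m)$, piece $\iota(t)$ exceeds all later pieces.

At time $t\le N$, the oracle answers a regular query with $f(x)$ and

$$\widetilde\nabla_t=\lambda_0x+\sum_{i=1}^p\lambda_i\big(g_i-P_{\iota(t+1)}g_i\big).\tag{4.5}$$

It answers all other queries exactly. If $i\le\iota(t)$, then $\tau_{i-1}<t<\tau_{\iota(t+1)}$, so $D_{i,\iota(t+1)}\le\gamma_t$. By (4.2) and (4.4), the error of (4.5) is at most $\gamma_t$. We have thus defined an instance.

4\. *All points are regular with probability at least $1/2$.* Consider an auxiliary run in which (4.5) is used for every query. Denote its queries by $x^1,\dots,x^N$ and its output by $x^{N+1}$.

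Fix $j$, and condition on the randomness of the method and on all $u_l$ with $l\ne j$. The vectors $g_i-P_{\iota(t+1)}g_i$ are fixed linear combinations of those $u_l$ for which $\tau_l\le t$. An answer at time $t<\tau_j$ therefore depends on $u_j$ only through $\langle u_j,x^t\rangle$.

Let $V_t$ be the span of the projections of $x^1,\dots,x^t$ onto $H_j$. For $t\le\tau_j$, the earlier inner products determine both $V_t$ and the projection of $u_j$ onto $V_{t-1}$. Given these inner products, rotational invariance shows inductively that the rest of $u_j$ is uniform on a sphere of radius at most one in $H_j\cap V_{t-1}^\perp$. This space has dimension at least $n'-N$. Each new point therefore increases the mean squared projection of $u_j$ by at most $1/(n'-N)$.

Let $W_j$ be the squared norm of the projection of $u_j$ onto $V_{\tau_j}$. We have shown that $\mathbb EW_j\le(N+1)/(n'-N)$. By Markov's inequality, with probability at least $1/2$,
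$$\sum_{j=1}^pW_j\le\frac1{10^4m^3}.$$
On this event, every $x^t$ with $\|x^t\|\le5R$ satisfies
$$\|P_{\iota(t)}x^t\|^2=\sum_{j:\,\tau_j\ge t}\langle u_j,x^t\rangle^2\le25R^2\sum_jW_j\le\rho^2 .$$
All $N+1$ points are then regular, and the auxiliary run coincides with the true run.

5\. *The output.* Suppose that $\hat x$ is regular at time $N+1$. If $\|\hat x\|>5R$, then $f(\hat x)>0$. Otherwise, since $\iota(N+1)=p$ and $m\ge2$,
$$f(\hat x)\ge\varphi(y(\hat x))\ge-2G\rho-\frac{p\varepsilon}{4m}\ge-\frac\varepsilon{20}-\frac\varepsilon4 .$$
In both cases $f(\hat x)-f^*\ge\varepsilon/5\ge B/3200$. By averaging, some fixed choice of $u_1,\dots,u_p$ gives this bound with probability at least $1/2$. ∎

**Remark 4.1.** Inserting calls with level $+\infty$ does not change $B(\gamma)$. The lower bound therefore survives any fixed number of additional function evaluations per call, provided the dimension is increased accordingly.

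## 5. A method with adaptation to unknown magnitudes of the errors

Now suppose that the method is not told the levels. Instead, each answer comes with an a posteriori estimate $e_t$ such that

$$\|\widetilde\nabla_t-\nabla f(x)\|\le e_t\le\gamma_t.\tag{5.1}$$

Like the answer itself, $e_t$ may depend on the first $t$ queries. The proof of Theorem 3.1 does not cover this situation, since the decisions of the filter would become random. We use a stopping rule that needs no filter.

**Algorithm 2** (accelerated method with a posteriori error estimates).

*Input:* $L,\Delta,R$. For $m=4,8,16,\dots$ run the following epoch.

1. Set $\sigma=\sigma(m)$, $K=m/4$ and $\eta=R/(4\sigma m^{3/2}\sqrt{\ln m})$. Start a new run of (3.1).
2. For $k=1,\dots,K$:
   - Draw a fresh $\omega$ and call the oracle repeatedly at $y^k$. After $l$ calls, let $D_l$ be the smallest of their estimates and $h_l$ the corresponding answer.
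   - Stop when $D_l^2\le\sigma^2\max\{\omega,1/m\}$.
   - Form $v^k$ by (3.3) with $q_l=\min\{1,D_l^2/\sigma^2\}$ and complete step $k$ of (3.1).

*Output:* the point $x^K$ of the last finished epoch, or $0$ if there is none.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every $N\ge1$, every fixed $\gamma$ and every instance with estimates satisfying (5.1), the output of Algorithm 2 after $N$ calls obeys*
$$\mathbb P\big\{f(\hat x)-f^*\le C\sqrt{\ln(N+1)}\;B(\gamma)\big\}\ge3/4 .$$

*Proof.* For the analysis, let all calls after the $N$-th be exact, with $e_t=0$. Every epoch then finishes eventually.

1\. In epoch $m$, apply Lemma 3.2 to the answers to uninterrupted queries, as in Section 3. Take $J$ to be the first $l$ with $D_l\le\sigma/\sqrt m$. The bias is at most $\sigma/\sqrt m$, and $q_{J-1}>1/m$. Terms of (3.4) with $q_l=1$ vanish, and the others have $D_l^2=\sigma^2q_l$. Hence
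$$\mathbb E\|\xi_k\|^2\le\frac{\sigma^2}m+4\sigma^2\sum_{l<J}\Big(1-\frac{q_l}{q_{l-1}}\Big)\le\frac{\sigma^2}m+4\sigma^2\ln m .$$
By Lemma 3.1, the error $Y_m$ of the result of epoch $m$ satisfies

$$\mathbb EY_m\le68\,r(m)\sqrt{\ln m}.\tag{5.2}$$

2\. If $r(16)<25B$, every point of $Q$ has error $O(B)$. Otherwise, let $m\ge4$ be the largest power of two with $r(4m)\ge25B$. Then $r(m)\le1600B$.

Apply Lemma 2.1(c) to the reversed sequence, with $4m$ in place of $m$. It gives nodes $0\le t_0<\dots<t_{8m}\le N$ such that
$$\sum_{k=1}^{8m-i}\frac{\gamma(t_i,t_{i+k}]}{\sqrt k}\le\sigma(m)\qquad(0\le i<8m).$$
The numerators are nonincreasing in $k$, so $\gamma(t_i,t_{i+k}]\le\sigma(m)/\sqrt k$. Consequently

$$\sum_k\gamma(t_i,t_{i+k}]^2\le\sigma(m)^2.\tag{5.3}$$

Number the steps of epochs $4,\dots,m$ consecutively. There are $S<m/2$ of them. Let $I_s$ be the least $i$ such that the first $s$ steps are complete by call $t_i$, and put $I_s=8m$ if there is none. In particular, $I_0=0$.

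Suppose that $I_s=i$ and $I_{s+1}>i+k$ for some $k\ge1$. Then step $s+1$ received every answer in $(t_i,t_{i+k}]$ without stopping. Its threshold is at least $\sigma(m)$, so (5.1) forces $\omega<\gamma(t_i,t_{i+k}]^2/\sigma(m)^2$. This $\omega$ is independent of $I_s$, and (5.3) gives $\mathbb E(I_{s+1}-I_s)\le2$. Thus $\mathbb EI_S\le m$, and epoch $m$ finishes within $N$ calls with probability at least $7/8$.

3\. On that event, the output has error at most $\sum_{j\ge0}Y_{2^jm}$. By (2.1) and (5.2), this sum has mean $O(r(m)\sqrt{\ln m})$. It exceeds eight times its mean with probability at most $1/8$. Since $m\le N$ and $r(m)\le1600B$, the theorem follows. ∎

As in [4], function values can take the place of information about the errors. We use the familiar check of a gradient by finite differences in random directions.

**Corollary 5.1.** *Let $\Delta=0$ and let $L,R,N$ be known. Suppose that $O(\ln(N+1))$ additional exact values of $f$ are available after each call. Then a method that is told nothing about the errors achieves error $O(\sqrt{\ln(N+1)}\,B(\gamma))$ with probability at least $2/3$, for every fixed $\gamma$.*

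*Proof.* Put $\alpha=r(N+1)/R$. After the answer at $x$, draw a standard Gaussian vector $w$, set $\theta=2\alpha/(L\|w\|^2)$, and compute
$$\Big|\frac{f(x+\theta w)-f(x)}\theta-\langle\widetilde\nabla_t,w\rangle\Big|.$$
By (1.1), this number is within $\alpha$ of $a|Z|$, where $a=\|\widetilde\nabla_t-\nabla f(x)\|$ and $Z$ is standard normal. We have $\mathbb P\{|Z|\le1/2\}<0.39$ and $\mathbb P\{|Z|\le1\}>0.68$.

Let $\mu_t$ be the median of $O(\ln(N+1))$ independent trials, and put $e_t=2(\mu_t+\alpha)$. By Hoeffding's inequality and a union bound, $a\le e_t\le2a+4\alpha$ holds at all $N$ calls with probability at least $11/12$. These estimates satisfy (5.1) for the levels $\gamma'_t=2\gamma_t+4\alpha$. Moreover, $\Gamma(2\beta+4\alpha)\le2\Gamma(\beta)+8\alpha$, so $B(\gamma')\le10B(\gamma)$.

For the analysis, replace each estimate that violates (5.1) for $\gamma'$ by $\gamma'_t$. Conditionally on the Gaussian vectors, Theorem 5.1 applies to the modified run. That run differs from the actual one with probability at most $1/12$. ∎

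## Conclusion

For convex functions satisfying (1.1) in high dimension, the functional (1.3) determines what randomized methods can achieve with any fixed sequence of gradient error levels. The spacing of the accurate calls matters as well as their number, while reversing time changes the minimax error by at most a constant factor. Advance knowledge of the sequence is also worth at most a constant factor.

Algorithm 1 attains the optimal order in expectation, but it needs the true levels as they arrive. Algorithm 2 accepts estimates that depend on its trajectory, or computes them when $f$ is smooth. Its guarantee holds with constant probability and has an extra factor $\sqrt{\ln(N+1)}$, which we have not shown to be necessary. Both methods are randomized and use $L,\Delta,R$. It would be useful to remove the dependence on these constants without loss, and to find the analogue of (1.3) under strong convexity or the Polyak–Łojasiewicz condition.
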